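\documentclass[letterpaper,DIV=16]{scrartcl}
\usepackage{amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qea}{q_{\mathrm{EA}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Gapless Glass Phase near the Critical Point of the Quantum Sherrington-Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We prove that the Sherrington-Kirkpatrick model in a purely transversal field has a gapless glass phase. For all couplings in an interval on the glassy side of the quantum critical point, and with the thermodynamic limit taken before the zero-temperature limit, the imaginary-time autocorrelation of a spin equals $\qea+(A+o(1))\tau^{-2}$ with $\qea,A>0$. The local spectral measure is thus Ohmic, as predicted by Read, Sachdev and Ye. The proof starts from the quantum Parisi formula. We show that its optimal self-overlaps are always stationary and reflection positive, and that on the above interval the Parisi measure is marginally stable at low temperature. At larger couplings we prove that marginal stability, which remains an assumption there, still excludes a gap.

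\tableofcontents

\section{Setting the stage}

Gapless excitations which persist throughout a phase usually stem from a broken continuous symmetry. The quantum Sherrington-Kirkpatrick (QSK) model has no such symmetry, and yet its glass phase is expected to be gapless. Within the replica formalism~\cite{BM80}, Miller and Huse~\cite{MH93} found that at the quantum critical point the autocorrelation of a spin decays like $\tau^{-2}$ in imaginary time. Read, Sachdev and Ye~\cite{RSY95} then predicted from a Landau expansion that this law does not disappear as one enters the glass. Andreanov and M\"uller~\cite{AM12} extended the prediction to the entire glass phase and explained it by the marginal stability which accompanies continuous replica symmetry breaking.

The mathematical literature on the QSK has so far addressed its thermodynamics. The annealed free energy is exact at high temperature~\cite{LRRS21}, and glass order survives a weak transversal field~\cite{LMRW21}. Following~\cite{AB20}, Manai and Warzel~\cite{MW24} obtained a Parisi formula whose order parameters are Hilbert-Schmidt operators. They subsequently reduced it to a scalar formula for a self-overlap corrected variant of the model~\cite{MW26a}, and excluded replica order in the QSK at strong fields~\cite{MW26b}. We know of no rigorous result on the low-energy spectral measure inside the glass.

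The starting point of this paper is that the formula of~\cite{MW24} contains this information. Its outer variable, the self-overlap of the paths in the functional integral, is the imaginary-time autocorrelation. We determine the long-time behaviour of the maximisers and thereby prove the prediction of~\cite{RSY95} on an interval of couplings adjacent to the critical point. Three things are needed. The maximisers must be shown to be invariant under time shifts, which is left open in~\cite{MW24,MW26a}. Marginal stability must be established uniformly down to zero temperature. Finally, the argument in~\cite{AM12} presupposes that the self-energy of a spin coupled to a gapless bath is regular at low frequency. This has to be proven without a small parameter, since the coupling to the bath is of order one even at the critical point.

The rest of this section introduces the objects which appear in the results of Section~\ref{sec:main}.

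\subsection{Model and autocorrelation}

With independent standard Gaussian variables $(g_{jk})$ and the Pauli matrices $S_j^x,S_j^z$ on $\bigotimes_{j=1}^N\mathbb{C}^2$, let
\begin{equation}
H_N\coloneqq-\frac{J}{\sqrt{2N}}\sum_{j,k=1}^N g_{jk}S_j^zS_k^z-\sum_{j=1}^N S_j^x .
\end{equation}
The transversal field is our unit of energy, so that $J>0$ is the only coupling. At inverse temperature $\beta$ the autocorrelation is
\[
C_{N,\beta}(\tau)\coloneqq\E\left[\frac{\tr e^{-(\beta-\tau)H_N}S_1^z\,e^{-\tau H_N}S_1^z}{\tr e^{-\beta H_N}}\right],\qquad 0\le\tau\le\beta .
\]
These functions are bounded by one and $2$-Lipschitz. A \emph{ground-state autocorrelation} is any locally uniform limit $C_\infty=\lim_n C_{\beta_n}$, where $\beta_n\to\infty$ and $C_{\beta_n}$ is an accumulation point of $(C_{N,\beta_n})_N$. It inherits a spectral representation
\begin{equation}\label{eq:rho}
C_\infty(\tau)=\qea+\int_{(0,\infty)}e^{-E\tau}\rho(dE).
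\end{equation}
Here $\qea$ is the Edwards-Anderson parameter and $\rho$ is the local spectral measure. We speak of a gap if $\rho$ vanishes near zero.

\subsection{Functional integral and quantum Parisi formula}

Let $\T=\mathbb{R}/\beta\mathbb{Z}$, which we identify with $[-\beta/2,\beta/2)$. Let $\nu$ be the law of the symmetric path $\xi:\T\to\{-1,1\}$ which flips at the points of a unit-rate Poisson process conditioned to have an even number of points. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\T)$ and $\mathcal{S}_2$ for the real symmetric Hilbert-Schmidt operators with norm $\|\cdot\|_2$. Operators are identified with their kernels, and numbers with constant kernels. The Gibbs state of $H_N$ is represented by the measure
\[
\cG_N(d\bxi)\coloneqq Z_N^{-1}e^{U(\bxi)}\nu^{\otimes N}(d\bxi),\qquad U(\bxi)\coloneqq\frac{J}{\sqrt{2N}}\sum_{j,k}g_{jk}\langle\xi_j,\xi_k\rangle .
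\]
The overlap of two replicas is the kernel $r_{12}(s,t)=N^{-1}\bxi^{1}(s)\cdot\bxi^{2}(t)$, and the self-overlap is $r_N(s,t)=N^{-1}\bxi(s)\cdot\bxi(t)$. The mean of $r_N(0,\tau)$ under $\E\,\cG_N$ is $C_{N,\beta}(\tau)$. For $\varrho\in\mathcal{S}_2$ we set
\[
Z_N(\varrho)\coloneqq\int\exp\Big(U(\bxi)-\tfrac{NJ^2}{4}\|r_N-\varrho\|_2^2\Big)\nu^{\otimes N}(d\bxi).
\]

Let $\Pi$ be the set of non-decreasing step functions $\pi$ on $[0,1]$ which start at zero, are continuous at one, and take values in the non-negative operators with kernel bounded by one. To $\pi$ belong the weights $(v_\alpha)$ of a Ruelle cascade~\cite{Pan13} and centred Gaussian fields $z_\alpha\in L^2(\T)$. The covariance $\pi_{\alpha\alpha'}$ of $z_\alpha$ and $z_{\alpha'}$ is the value of $\pi$ at the level where $\alpha$ and $\alpha'$ branch. Put
\begin{equation}\label{eq:P}
\cP(\pi,\varrho)\coloneqq\E\ln\sum_\alpha v_\alpha\int e^{J\langle z_\alpha,\xi\rangle+\frac{J^2}{2}\langle\xi,(\varrho-\pi(1))\xi\rangle}\nu(d\xi)+\frac{J^2}{4}\Big(\int_0^1\|\pi(m)\|_2^2\,dm-\|\varrho\|_2^2\Big).
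\end{equation}
After rescaling time and substituting $x=J^2\varrho/2$, the results of~\cite{MW24} which we use read as follows.

\begin{proposition}[{\cite[Thms.~2.1, 2.3, Props.~1.5, 2.5]{MW24}}]\label{prop:MW}
For all $\varrho\in\mathcal{S}_2$,
\[
p(\varrho)\coloneqq\lim_{N\to\infty}\tfrac1N\E\ln Z_N(\varrho)=\inf_{\pi\in\Pi}\cP(\pi,\varrho),\qquad p\coloneqq\lim_{N\to\infty}\tfrac1N\E\ln Z_N=\sup_{\varrho\in\mathcal{S}_2}p(\varrho).
\]
Without the expectations the limits hold in probability. The functional $\cP(\cdot,\varrho)$ is Lipschitz continuous for the distance $\int_0^1\|\pi-\pi'\|_2\,dm$.
\end{proposition}

The set of maximisers is denoted by $\cM\coloneqq\{\varrho\in\mathcal{S}_2\,|\,p(\varrho)=p\}$.

\subsection{Effective spin and scalar Parisi functional}

For a kernel $K$ and a bounded field $h$ on $\T$, let $\nu_{K,h}$ be the probability measure proportional to
\[
\exp\big(\tfrac12\langle\xi,K\xi\rangle+\langle h,\xi\rangle\big)\,\nu(d\xi).
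\]
For a constant field $h=y$ we write its normalisation as $e^{\beta\phi_K(y)}$. The function $\phi_K$ is even, analytic and strictly convex, with $|\phi_K'|<1$ and bounded higher derivatives. If $K(s,t)=K(s-t)$, we set
\[
G_y(\tau)\coloneqq\Cov_{\nu_{K,y}}\big(\xi(0),\xi(\tau)\big),\qquad\chi_y\coloneqq\int_\T G_y=\phi_K''(y).
\]
At $y=0$ these are denoted by $g^K$ and $\chi^K$.

A path $\pi$ is called \emph{static} if its values are constant kernels. It is then described by the law $\mu$ of these values on $[0,1]$. With $\gamma(t)\coloneqq\beta\mu([0,t])$, the functional~\eqref{eq:P} becomes
\begin{gather}
\cP(\mu,\varrho)=\beta u(0,0)+\frac{J^2}{4}\Big(\beta^2\!\int t^2\mu(dt)-\|\varrho\|_2^2\Big),\notag\\
\partial_tu+\tfrac{J^2}{2}\big(u''+\gamma\,(u')^2\big)=0,\qquad u(1,\cdot)=\phi_{J^2(\varrho-1)} ,\label{eq:PDE}
\end{gather}
and it extends continuously to all probability measures on $[0,1]$. A \emph{Parisi pair} $(\varrho,\mu)$ consists of some $\varrho\in\cM$ and a minimiser $\mu$ of $\cP(\cdot,\varrho)$. To it we attach
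\[
q\coloneqq\max\supp\mu,\qquad K\coloneqq J^2(\varrho-q),\qquad dY_t=J^2\gamma(t)u'(t,Y_t)\,dt+J\,dW_t,\quad Y_0=0,
\]
with a Brownian motion $W$, as well as the frozen field $Y\coloneqq Y_q$ and $\Gamma(t)\coloneqq\E\,u'(t,Y_t)^2$. A Gaussian integration shows that $u(q,\cdot)=\phi_K$.

\begin{lemma}\label{lem:opt}
For any Parisi pair, $\Gamma$ is continuously differentiable with $\Gamma(0)=0$ and $\Gamma'(t)=J^2\E\,u''(t,Y_t)^2$. On $\supp\mu$ one has $\Gamma(t)=t$ and $\Gamma'(t)\le1$. Moreover,
\begin{equation}\label{eq:intgamma}
\int_0^q\gamma(t)\,dt\le J^{-1}-\E\,\phi_K''(Y).
\end{equation}
\end{lemma}

These are the usual optimality conditions, see Appendix~\ref{app:opt}. The pair is called \emph{marginal} if
\begin{equation}\label{eq:marg}
J^2\,\E\,\phi_K''(Y)^2=1 .
\end{equation}
By the lemma, this holds whenever $q$ is not an isolated point of $\supp\mu$.

\section{Main results}\label{sec:main}

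\subsection{Ohmic law}

\begin{theorem}\label{thm:main}
There are $J_c\in[\frac12,1]$, $J_1>J_c$ and $0<c<C<\infty$ such that the following holds for every ground-state autocorrelation at coupling $J$.
\begin{enumerate}
\item $\qea=0$ if $J\le J_c$, and $\qea>0$ if $J>J_c$. Moreover, $\qea\to0$ as $J\downarrow J_c$.
\item If $J_c<J\le J_1$, there is some $A\in[c,C]$ with
\begin{equation}\label{eq:ohm}
\lim_{\tau\to\infty}\tau^2\big(C_\infty(\tau)-\qea\big)=A,\qquad\lim_{E\downarrow0}\frac{\rho((0,E])}{E^2}=\frac A2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:proofs}. The second relation in~\eqref{eq:ohm} is the integrated form of the Ohmic law $\rho(dE)\approx AE\,dE$. Its amplitude stays bounded away from zero as $J\downarrow J_c$, although the order parameter vanishes there. Numerical work places $J_c$ near $2/3$, cf.~\cite{AM12,MW26b}.

\subsection{Structure of the order parameter}

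Theorem~\ref{thm:main} rests on a description of the maximisers which needs no restriction on the parameters. For $E>0$ and $|\tau|\le\beta/2$ let
\[
k_E(\tau)\coloneqq\frac{E\cosh(E(\beta/2-|\tau|))}{2\sinh(E\beta/2)},\qquad\widehat{k}_E(\omega)\coloneqq\int_\T k_E(\tau)e^{i\omega\tau}d\tau=\frac{E^2}{E^2+\omega^2},\quad\omega\in\tfrac{2\pi}{\beta}\mathbb{Z},
\]
and $k_0\coloneqq1/\beta$.

\begin{theorem}\label{thm:structure}
For all $\beta,J>0$ the set $\cM$ is non-empty and compact, and $\dist(r_N,\cM)\to0$ in probability under $\E\,\cG_N$. Every Parisi pair satisfies $p=\cP(\mu,\varrho)$ and $\varrho(s,t)=q+D(s-t)$, where
\begin{equation}\label{eq:D}
D(\tau)=\E\,G_Y(\tau)=\int_{[0,\infty)}k_E(\tau)\,\lambda(dE)
\end{equation}
for a measure $\lambda\ge0$ of total mass $\int_\T D=\E\chi_Y\le1/J$.
\end{theorem}

This is proven in Section~\ref{sec:reduction}. In~\cite{MW24} stationarity is derived from the conjectured self-averaging of the self-overlap. We obtain it from reflection positivity, and do not need $\cM$ to be a single point. Near the critical point we can say more, uniformly in the temperature.

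\begin{theorem}\label{thm:finiteT}
Let $J_c<J\le J_1$. For all sufficiently large $\beta$, every Parisi pair has $q>0$ and $\supp\mu=[0,q]$, is marginal, and satisfies
\begin{equation}\label{eq:twosided}
\frac{c}{1+\tau^2}\le\varrho(0,\tau)-q\le\frac{C}{1+\tau^2}\qquad\mbox{for all }|\tau|\le\beta/2,
\end{equation}
with $0<c<C<\infty$ independent of $\beta$ and $J$.
\end{theorem}

\subsection{Larger couplings and open problems}

The link between marginality and gaplessness is not confined to the vicinity of $J_c$. It may be read as a Goldstone theorem for continuous replica symmetry breaking.

\begin{theorem}\label{thm:goldstone}
Let $J>J_c$ be arbitrary, and assume that all Parisi pairs are marginal once $\beta$ is sufficiently large. Then every ground-state autocorrelation satisfies $\int E^{-2}\rho(dE)=\infty$. In particular, there is no gap.
\end{theorem}

Both theorems are proven in Section~\ref{sec:proofs}. We end this section with two comments on their scope.

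\medskip\noindent
\textbf{The deep glass:}~~We fall short of the full prediction of~\cite{AM12}, which is $J_1=\infty$. Our $J_1$ comes from a compactness argument, and beyond it marginality is unproven. For the classical model, interval support of the Parisi measure was shown near the critical temperature by Zhou~\cite{Zho25} and at all lower temperatures by Lopatto~\cite{Lop26}. In the quantum model the explicit terminal condition $\ln\cosh$ is replaced by the unknown function $\phi_K$.

\medskip\noindent
\textbf{Limits:}~~We let $N\to\infty$ before $\beta\to\infty$, and make no claim about the spacing of the lowest levels at finite $N$. Nor do we show that the accumulation point $C_\infty$ is unique. The theorems apply to each of them.

\section{Reduction to one spin}\label{sec:reduction}

In this section $\beta$ and $J$ are fixed, and constants may depend on them.

\subsection{Static order parameters}

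\begin{lemma}\label{lem:conc}
$\cM$ is non-empty and compact. For each $\delta>0$ there is $c_\delta>0$ such that $\cG_N(\dist(r_N,\cM)\ge\delta)\le e^{-c_\delta N}$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $n$ be the total number of jumps of $\bxi$. Inserting $e^n$ multiplies the transversal field by $e$, so that $\cG_N(e^n)\le e^{2\beta N}$. The self-overlaps of configurations with $n\le(2\beta+1)N$ are uniformly bounded and of uniformly bounded variation. They therefore lie in a compact set $\mathcal{K}\subset\mathcal{S}_2$ independent of $N$, and $\cG_N(r_N\notin\mathcal{K})\le e^{-N}$. If $\varrho\notin\mathcal{K}$, then $Z_N(\varrho)/Z_N$ is exponentially small. Hence $\cM\subset\mathcal{K}$, and $\cM$ is closed because $p(\cdot)$ is continuous. For $\varrho\notin\cM$ and $J^2\eta^2/4<p-p(\varrho)$, the bound
\[
\cG_N(\|r_N-\varrho\|_2<\eta)\le e^{NJ^2\eta^2/4}Z_N(\varrho)/Z_N
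\]
is exponentially small with probability tending to one. Finitely many such balls cover $\{\varrho\in\mathcal{K}\,|\,\dist(\varrho,\cM)\ge\delta\}$. This proves the estimate and also that $\cM\neq\emptyset$.
\end{proof}

The next lemma says that macroscopic linear observables do not move in imaginary time. We write $\Ent$ for the relative entropy.

\begin{lemma}\label{lem:static}
For any probability measure $\cG'$ on paths, any $\mathbf{a}\in[-1,1]^N$ and $s,t\in\T$,
\[
\cG'\big(N^{-1}|\mathbf{a}\cdot(\bxi(s)-\bxi(t))|\big)\le C\sqrt{(1+\Ent(\cG'|\cG_N))/N}.
\]
\end{lemma}

\begin{proof}
Take $t=0\le s\le\beta$ and $S=\sum_ja_jS_j^z$. The hermitian part of $H'=e^{\theta S}H_Ne^{-\theta S}$ is $H_N-\sum_j(\cosh(2\theta a_j)-1)S_j^x$. H\"older's inequality for Schatten norms and the bound $\|e^M\|_p\le\|e^{(M+M^*)/2}\|_p$ from \cite[Thm.~IX.3.1]{Bha97} give
\[
\cG_N\big(e^{\theta\mathbf{a}\cdot(\bxi(s)-\bxi(0))}\big)=\frac{\tr e^{-(\beta-s)H_N}e^{-sH'}}{\tr e^{-\beta H_N}}\le e^{\beta N(\cosh2\theta-1)},\qquad\theta\in\mathbb{R}.
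\]
By the entropy inequality, the left side of the claim is at most $(\Ent(\cG'|\cG_N)+\ln2)/(\theta N)+C\theta$ for $0<\theta\le1$. It is also at most $2$. Now optimise in $\theta$.
\end{proof}

To transfer this to the variational problem we use the remainder in Guerra's interpolation~\cite{Gue03}. Given $\pi\in\Pi$, let $z_{j,\alpha}$ be independent copies of $z_\alpha$, and let $(y_\alpha)$ be an independent Gaussian process with covariance $\frac{J^2}{2}\|\pi_{\alpha\alpha'}\|_2^2$. Denote by $\langle\cdot\rangle_t$ the Gibbs average over $(\alpha,\bxi)$, and over its replicas, with reference measure $v\otimes\nu^{\otimes N}$ and exponent
\[
\sqrt t\,\big(U+\sqrt Ny_\alpha\big)+\sqrt{1-t}\,J\sum_j\langle z_{j,\alpha},\xi_j\rangle+\frac{NJ^2}{4}\Big((1-t)\|r_N-\pi(1)\|_2^2-\|r_N-\varrho\|_2^2\Big).
\]
With $\pi_{12}\coloneqq\pi_{\alpha^1\alpha^2}$, Gaussian integration by parts yields
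\begin{equation}\label{eq:sumrule}
\cP(\pi,\varrho)-\tfrac1N\E\ln Z_N(\varrho)=\frac{J^2}{4}\int_0^1\E\big\langle\|r_{12}-\pi_{12}\|_2^2\big\rangle_t\,dt .
\end{equation}
Under $\E\langle\cdot\rangle_t$ the variable $\pi_{12}$ has the law of $\pi(m)$ with $m$ uniform \cite[Thm.~4.4]{Pan13}.

\begin{lemma}\label{lem:realise}
Let $\varrho\in\cM$, $\eps\in(0,1)$ and $\cP(\pi,\varrho)\le p+\eps^2$. For all large $N$ there is $t\in[1-\eps,1]$ with the following property. For any partition of the indices $\alpha$ into classes $\mathfrak{c}$, let $w_\mathfrak{c}$ be the weight of $\mathfrak{c}$ and $\cG^\mathfrak{c}$ the conditional law of $\bxi$ under $\langle\cdot\rangle_t$. Then
\[
\E\big\langle\|r_{12}-\pi_{12}\|_2^2+\|r_N-\varrho\|_2^2\big\rangle_t+\frac1N\E\sum_\mathfrak{c}w_\mathfrak{c}\Ent(\cG^\mathfrak{c}|\cG_N)\le C\eps ,
\]
with $C$ independent of $\pi$ and $\eps$.
\end{lemma}

\begin{proof}
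By~\eqref{eq:sumrule} we can choose $t\in[1-\eps,1]$ such that the first term is at most $C\eps$. Let $\tilde v_\alpha$ be the probability weights proportional to $v_\alpha e^{\sqrt{tN}y_\alpha}$. Relative to $\tilde v\otimes\cG_N$, the measure $\langle\cdot\rangle_t$ has a density proportional to
\[
\exp\Big(V_1+V_2-\tfrac{NJ^2}{4}\|r_N-\varrho\|_2^2\Big),\qquad V_1\coloneqq\sqrt{1-t}\,J\sum_j\langle z_{j,\alpha},\xi_j\rangle .
\]
Here $\E\sup|V_2|\le C\eps N$, since $|U|\le C\sqrt N\|(g_{jk})\|$. The fields $z_{j,\alpha}$ are independent of $\tilde v$ and $U$. By Jensen's inequality the expected logarithm of the normalisation is thus at least $\E\ln(Z_N(\varrho)/Z_N)-C\eps N\ge-2C\eps N$. Gaussian integration by parts gives $\E\langle V_1\rangle_t\le C\eps N$. Consequently,
\[
\E\Ent\big(\langle\cdot\rangle_t\,\big|\,\tilde v\otimes\cG_N\big)+\tfrac{NJ^2}{4}\E\big\langle\|r_N-\varrho\|_2^2\big\rangle_t\le C'\eps N ,
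\]
and the chain rule for the entropy finishes the proof.
\end{proof}

\begin{lemma}\label{lem:fixed}
Every Parisi pair satisfies $p=\cP(\mu,\varrho)$ and
\begin{equation}\label{eq:fixed}
\varrho(s,t)=\E\,\nu_{K,Y}\big(\xi(s)\xi(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the constants in $L^2(\T)$, and take $\pi$ and $t$ as in Lemma~\ref{lem:realise} with the trivial partition. Apply Lemma~\ref{lem:static} to one replica, with $\mathbf{a}$ a time slice of the other. This gives $\E\langle\|r_{12}-Pr_{12}P\|_2^2\rangle_t\le C\sqrt\eps$ for large $N$, and hence $\int_0^1\|\pi-P\pi P\|_2\,dm\le C\eps^{1/4}$. The path $P\pi P$ is static, so that Proposition~\ref{prop:MW} implies $p=\cP(\mu,\varrho)$.

The function $p(\cdot)+\frac{J^2}{4}\|\cdot\|_2^2$ is convex and continuous, and so has a subgradient at $\varrho$. It is touched from above at $\varrho$ by the two differentiable functions obtained on replacing $p(\cdot)$ with the constant $p$ or with $\cP(\mu,\cdot)$. Their gradients must both equal that subgradient. Thus $\cP(\mu,\cdot)$ is stationary at $\varrho$. The derivative of $u(0,0)$ with respect to the datum $u(q,\cdot)$ is the law of $Y$, which gives~\eqref{eq:fixed}.
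\end{proof}

\subsection{Unique continuation and reflection}

Let $I\coloneqq[0,\beta/2]$. Reflection positivity compares the two halves of the circle, but the self-overlap also couples them. The following lemma overcomes this difficulty. Its proof borrows the idea of determining modes~\cite{FP67}.

\begin{lemma}\label{lem:uc}
Two elements of $\cM$ which agree on $I\times I$ are equal.
\end{lemma}

\begin{proof}
For $\varrho\in\cM$, equation~\eqref{eq:fixed} reads $\varrho=\mathcal{T}(\varrho)$ with
\[
\mathcal{T}(S)\coloneqq\int|\xi\rangle\langle\xi|\;F(\langle1,\xi\rangle)\,e^{\frac{J^2}{2}\langle\xi,S\xi\rangle}\nu(d\xi),\qquad F(x)\coloneqq e^{-J^2qx^2/2}\,\E\,e^{xY-\beta\phi_K(Y)} .
\]
We keep $F$ fixed. It is bounded on $[-\beta,\beta]$. The map $\mathcal{T}$ is analytic on $\mathcal{S}_2$ and commutes with the shifts $S\mapsto S_a\coloneqq S(\cdot+a,\cdot+a)$, so every $\varrho_a$ is a fixed point. Its derivative is an integral of uniformly bounded rank-one maps and hence compact. Thus $\|(1-P_n)\,d\mathcal{T}(\varrho)\|<1$ for some $n$, where $P_n$ projects onto trigonometric polynomials of degree at most $n$. By the analytic implicit function theorem, the solutions of $(1-P_n)(S-\mathcal{T}(S))=0$ near $\varrho$ are of the form $S=\Xi(P_nS)$ with $\Xi$ analytic. Since $P_n\varrho_a$ is a trigonometric polynomial in $a$, the map $a\mapsto\varrho_a\in\mathcal{S}_2$ is analytic near zero, and therefore on $\mathbb{R}$.

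Now let $\varrho,\varrho'\in\cM$ agree on $I\times I$. The scalar product of $\varrho_a-\varrho_a'$ with a test function supported in the interior of $I\times I$ vanishes for small $a$, hence for all $a$. The shifts of this interior cover $\T^2$ up to a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
In view of Lemmas~\ref{lem:conc} and~\ref{lem:fixed}, it remains to prove stationarity and~\eqref{eq:D}. Let $\vartheta$ be the reflection $s\mapsto-s$. Given $\bxi(0)$ and $\bxi(\beta/2)$, the restrictions of $\bxi$ and $\vartheta\bxi$ to $I$ are independent and identically distributed under $\cG_N$. This yields reflection positivity~\cite{FILS78}:
\begin{equation}\label{eq:RP}
\cG_N(F\cdot F\circ\vartheta)\ge\cG_N(F)^2\quad\mbox{for bounded real functions $F$ of $\bxi|_I$.}
\end{equation}
Fix a Parisi pair and $\delta>0$.

\emph{Step 1.} We claim that for large $N$, with probability bounded away from zero, there is $\mathbf{m}\in[-1,1]^N$ with $\big||\mathbf{m}|^2/N-q\big|\le\delta$ such that the event
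\[
\Omega_+\coloneqq\big\{\|r_N-\varrho\|_{L^2(I\times I)}\le\delta,\quad\|\mathbf{m}\cdot\bxi/N-q\|_{L^2(I)}\le\delta\big\}
\]
has $\cG_N(\Omega_+)\ge e^{-c_\delta N/4}$.

Let $\eta>0$ and $w\coloneqq\frac12\mu([q-\eta,q])>0$. Approximate $\mu$ by a static $\pi\in\Pi$ with values in $[0,q]$, such that $\cP(\pi,\varrho)\le p+\eps^2$ and $\pi\ge q-\eta$ on a set of measure at least $w$. Apply Lemma~\ref{lem:realise} to the classes of the equivalence relation $\pi_{\alpha\alpha'}\ge q-\eta$. Let $e_\mathfrak{c}$ be the sum of $N^{-1}\Ent(\cG^\mathfrak{c}|\cG_N)$ and of the mean of $\|r_{12}-\pi_{12}\|_2^2+\|r_N-\varrho\|_2^2$ given $\alpha^1,\alpha^2\in\mathfrak{c}$. Then $\E\sum w_\mathfrak{c}^2\ge w$ and $\E\sum w_\mathfrak{c}^2e_\mathfrak{c}\le C\eps$. Hence, with probability at least $w/2$, some class has $e_\mathfrak{c}\le2C\eps/w$. For two independent samples from $\cG^\mathfrak{c}$, the root mean square of $\|r_{12}-q\|_2$ is at most $\beta\eta+\sqrt{e_\mathfrak{c}}$.

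Let $\mathbf{m}$ be the $\cG^\mathfrak{c}$-mean of $\beta^{-1}\int_\T\bxi$. If first $\eta$ and then $\eps$ are chosen small, the inequalities of Jensen and Chebyshev give $\big||\mathbf{m}|^2/N-q\big|\le\delta$ and $\cG^\mathfrak{c}(\Omega_+)\ge\frac12$. The entropy inequality then yields $\cG_N(\Omega_+)\ge\frac14e^{-2Ne_\mathfrak{c}}$, which proves the claim.

\emph{Step 2.} Pick a realisation for which both Step~1 and the bound in Lemma~\ref{lem:conc} hold, and let $\Omega\coloneqq\Omega_+\cap\vartheta\Omega_+$. By~\eqref{eq:RP}, $\cG_N(\Omega)\ge e^{-c_\delta N/2}$. Under $\cG_N(\cdot|\Omega)$ the self-overlap is therefore within $\delta$ of some $\varrho'\in\cM$, except with probability $e^{-c_\delta N/2}$. The set $\cM$ is invariant under shifts and reflections, because $Z_N(\cdot)$ is. Both $\varrho'$ and $\vartheta\varrho'$ thus belong to $\cM$ and are within $2\delta$ of $\varrho$ on $I\times I$. By Lemma~\ref{lem:uc} and compactness, both are within $o(1)$ of $\varrho$ as $\delta\downarrow0$. Hence $\vartheta\varrho=\varrho$. The same applies to all shifts of $\varrho$. So $\varrho$ is invariant under all reflections, and consequently under all shifts. By~\eqref{eq:fixed} we may write $\varrho(s,t)=q+D(s-t)$ with $D$ even and continuous.

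For $f$ supported in $I$, we use~\eqref{eq:RP} with $F=1_{\Omega_+}\langle f,\xi_j-m_j\rangle$ and obtain
\[
0\le\frac1N\sum_j\cG_N\big(\langle f,\xi_j-m_j\rangle\langle\vartheta f,\xi_j-m_j\rangle\,\big|\,\Omega\big)=\langle f,(\varrho-q)\vartheta f\rangle+o(1)
\]
as $N\to\infty$ and then $\delta\downarrow0$. The kernel $D(s+t)$ is thus positive semidefinite on $I$. By Widder's theorem~\cite{Wid34}, such a function is the two-sided Laplace transform of a non-negative measure on $0<\tau<\beta$. Together with $D(\tau)=D(\beta-\tau)$ this gives the integral in~\eqref{eq:D}. Finally, stationarity implies $\nu_{K,y}(\xi(s))=\phi_K'(y)$, and $\E\phi_K'(Y)^2=q$ by Lemma~\ref{lem:opt}. Hence~\eqref{eq:fixed} becomes $D=\E G_Y$, and $\E\chi_Y\le(\E\chi_Y^2)^{1/2}\le1/J$.
\end{proof}

\section{Estimates on the effective spin}\label{sec:spin}

From now on $K\ge0$ is a bounded even function on $\T$, and $K_L\coloneqq K1_{[-L,L]}$. Constants no longer depend on $\beta$, and we assume $\beta\ge10$.

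\subsection{Correlation inequalities}

On a time lattice of mesh $\eps$, with $K$ replaced by its cell averages, $\nu_{K,h}$ becomes a ferromagnetic Ising model. Its correlations converge uniformly as $\eps\downarrow0$ at fixed $\beta$, so the classical inequalities carry over. Those of Griffiths give
\begin{equation}\label{eq:GKS}
e^{-2|\tau|}\le g^0(\tau)\le g^{K'}(\tau)\le g^K(\tau)\le\nu_{K,y}\big(\xi(0)\xi(\tau)\big)\qquad\mbox{for }0\le K'\le K .
\end{equation}
By the GHS inequality $\phi_K'$ is concave on $[0,\infty)$, whence $\chi_y\le1/|y|$. The FKG inequality and the inequality of Ding, Song and Sun~\cite{DSS23} state that for fields $h$ of arbitrary sign
\begin{equation}\label{eq:DSS}
0\le\Cov_{\nu_{K,h}}\big(\xi(s),\xi(t)\big)\le g^K(s-t).
\end{equation}

\begin{lemma}\label{lem:corr}
\begin{enumerate}
\item For any two kernels $K,K'\ge0$ and any $y$, the covariance $G_y$ of $\nu_{K,y}$ obeys
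\begin{equation}\label{eq:simon}
G_y\le g^{K'}+g^{K'}*(K-K')_+*G_y .
\end{equation}
\item With $c\coloneqq\frac12\exp(-\int(1+|\tau|)K_L)$ one has $g^{K_L}(\tau)\le2(1-c)^{\lfloor|\tau|/(2L+1)\rfloor}$.
\item If $K\le K'$, $\int K'\le a$ and $K'-K\ge\eta$ on $[-\eta,\eta]$ with $0<\eta\le1$, then $\chi^{K'}-\chi^K\ge c(a,\eta)>0$.
\end{enumerate}
\end{lemma}

The first item is of Simon-Lieb type~\cite{Sim80,Lie80}; see~\cite{Gra82} for relatives in a field. The lemma is proven in Appendix~\ref{app:corr}.

\subsection{Lower bound on the self-energy}

For $\omega\in\frac{2\pi}{\beta}\mathbb{N}$ we define $\Delta(\omega)$ and the self-energy increment $s_y(\omega)$ by
\begin{equation}\label{eq:defs}
\Delta(\omega)\coloneqq\widehat K(0)-\widehat K(\omega),\qquad\frac1{\widehat G_y(\omega)}-\frac1{\chi_y}=\Delta(\omega)+s_y(\omega).
\end{equation}
For a harmonic oscillator in place of the spin, $s_y$ would be a multiple of $\omega^2$. We show that the spin behaves in the same way. The lower bound is a version of Mori's projection argument~\cite{Mor65}.

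\begin{proposition}\label{prop:lower}
Let $K$ be a non-negative mixture of the $k_E$. Then $\widehat G_y(\omega)$ and $s_y(\omega)/\omega^2$ are non-increasing in $\omega$, and $s_y(\omega)\ge\omega^2/4$.
\end{proposition}

\begin{proof}
By approximation at fixed $\beta$ we may assume that $\widehat K(\omega)=\sum_{i=1}^nc_i^2/(E_i^2+\omega^2)$ with $E_i>0$. Then $\nu_{K,y}$ is the law of $\xi$ in the functional integral of
\[
-S^x-\Big(y+\sum_ic_ix_i\Big)S^z+\frac12\sum_i\big(-\partial_{x_i}^2+E_i^2x_i^2\big).
\]
Let $\mathbf{G}(\omega)$ be the Fourier transform of the covariance matrix of $(\xi,x_1,\dots,x_n)$. Given $\xi$, the $x_i$ are independent Gaussian processes with covariance $(E_i^2-\partial_\tau^2)^{-1}$ and mean $c_i(E_i^2-\partial_\tau^2)^{-1}\xi$. With $\mathbf{e}$ the first unit vector, this implies
\[
\mathbf{e}\cdot\mathbf{G}(\omega)^{-1}\mathbf{e}=\widehat G_y(\omega)^{-1}+\widehat K(\omega).
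\]
An expansion in a real eigenbasis gives $\mathbf{G}(\omega)=M_01_{\omega=0}+\sum_{E>0}(1+\omega^2/E^2)^{-1}M_E$ with matrices $M_E\ge0$. We use this formula for all real $\omega$. For $\omega\ne0$ the Cauchy-Schwarz inequality shows that
\[
\mathbf{e}\cdot\mathbf{G}(\omega)^{-1}\mathbf{e}=\min\Big\{\sum_{E>0}\Big(1+\frac{\omega^2}{E^2}\Big)f_E\cdot M_Ef_E\;\Big|\;\sum_{E>0}M_Ef_E=\mathbf{e}\Big\},
\]
which is concave in $\omega^2$. Concavity persists at $\omega=0$, because $\mathbf{G}(0)\ge\mathbf{G}(\omega)$. Hence the difference quotient $s_y(\omega)/\omega^2$ is non-increasing. The expansion also shows that $\widehat G_y$ is non-increasing and that $\omega^2\widehat G_y(\omega)\le-2G_y'(0+)$. The latter is at most $4$ by~\eqref{eq:GKS}. So the limit of $s_y(\omega)/\omega^2$ as $\omega\to\infty$ is at least $1/4$.
\end{proof}

\subsection{Upper bound on the self-energy}

We call $K$ \emph{$(\bar\chi,L)$-regular} if $\chi^K\le\bar\chi$ and $\int_{|\tau|>L}K\le1/(8\bar\chi)$. No smallness is required of $K_L$.

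\begin{proposition}\label{prop:upper}
Let $K$ be $(\bar\chi,L)$-regular and $\Lambda\coloneqq\sup_{|\tau|\le\beta/2}\tau^2K(\tau)$. Then for all $y$ and $\omega$
\[
\chi_y\,\widehat G_y(\omega)\,s_y(\omega)\le C(1+\Lambda)\,\omega^2,\qquad|\phi_K'''(y)|\le C ,
\]
where $C$ depends only on $\bar\chi$, $L$ and an upper bound on $\int K$.
\end{proposition}

The first bound is a quantitative form of the Shiba relation for the spin-boson model~\cite{Shi75,SW90}; see~\cite{SZ99} for related decay results in long-range chains. Its linearity in $\Lambda$ will be essential. As in~\cite{MW26b}, we use~\eqref{eq:DSS} to make a Hubbard-Stratonovich field log-concave, but we linearise only the tail of $K$. We then test the Helffer-Sj\"ostrand formula~\cite{HS94} with a modulated corrector, in the spirit of homogenisation~\cite{NS97}.

\begin{proof}
We work on a sufficiently fine time lattice of mesh $\eps$. Integrals stand for $\eps\sum$, and $\partial_s\coloneqq\eps^{-1}\partial/\partial\psi(s)$. All bounds are uniform as $\eps\downarrow0$.

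\emph{Step 1: linearisation.} Let $\kappa\coloneqq1/(8\bar\chi)$ and $Q\coloneqq K-K_L+2\kappa\,\mathrm{id}$. This convolution operator has non-negative entries, row sums at most $3\kappa$, and spectrum in $[\kappa,3\kappa]$. Consider the joint law proportional to
\begin{equation}\label{eq:HS}
\exp\big(-\tfrac12\langle\psi,Q^{-1}\psi\rangle+\langle\psi,\xi\rangle\big)\,\nu_{K_L,y}(d\xi)\,d\psi ,
\end{equation}
with expectation $\mathsf{E}$. Since $\xi^2=1$, the marginal of $\xi$ is $\nu_{K,y}$. The difference $\psi-Q\xi$ is Gaussian with covariance $Q$ and independent of $\xi$. The marginal $e^{-V}$ of $\psi$ has Hessian $\nabla^2V=Q^{-1}-B$, where $B=B(\psi)$ is the covariance of $\nu_{K_L,y+\psi}$. By~\eqref{eq:DSS}, $0\le B\le g\coloneqq g^{K_L}$ entrywise. The row sums of $Qg$ are at most $1/2$, and $V$ is uniformly convex. By Lemma~\ref{lem:corr}, $\int\tau^2g$ and $\int\sqrt g$ are bounded.

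For a function $f$ of $\psi$, let $[f]\coloneqq\int\sup_\psi|\partial_rf|\,dr$. The derivative $\partial_rB(s,t)$ is the third moment of the centred spins at $r,s,t$. By FKG, the product of the last two has a non-negative conditional mean given $\xi(r)$. Thus $|\partial_rB(s,t)|\le2B(s,t)$. By symmetry $|\partial_rB(s,t)|\le2\sqrt{g(s-t)g(s-r)}$, so that $\int[B(0,t)]\,dt\le C$.

\emph{Step 2: summable covariances.} Let $-\mathcal{L}$ generate the reversible diffusion $d\psi=-Q\nabla V\,dt+\sqrt{2Q}\,dW$. The Jacobian of its flow solves $\dot{X}=(QB-1)X$. It is therefore non-negative and entrywise at most $e^{-t}e^{tQg}$, a convolution kernel of mass at most $e^{-t/2}$. Hence $[e^{-t\mathcal{L}}f]\le e^{-t/2}[f]$, and $(1+\mathcal{L})^{-1}$ contracts both $[\cdot]$ and the supremum norm. From $\Cov(f,f')=\int_0^\infty\mathsf{E}\langle\nabla f,Q\nabla e^{-t\mathcal{L}}f'\rangle\,dt$ we obtain, for the time shifts $f'_\tau$ of $f'$,
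\begin{equation}\label{eq:covsum}
\int|\Cov(f,f_\tau')|\,d\tau\le6\kappa\,[f]\,[f'] .
\end{equation}

\emph{Step 3: the corrector.} On vector fields with scalar product $(\cdot,\cdot)=\mathsf{E}\langle\cdot,\cdot\rangle$, the operator $\mathcal{H}\coloneqq Q^{-1}(1+\mathcal{L})-B$ is self-adjoint and strictly positive. The relation $\nabla\mathcal{L}=\mathcal{H}Q\nabla$ gives the Helffer-Sj\"ostrand formula $\Cov(f,f')=(\nabla f,\mathcal{H}^{-1}\nabla f')$. The covariance of $\psi$ is $Q+QG_yQ$. With $e_\omega(s)=e^{i\omega s}$ we therefore have
\begin{equation}\label{eq:Phi}
\frac{\beta}{(e_\omega,\mathcal{H}^{-1}e_\omega)}=\frac1{\widehat Q(\omega)}-\Phi(\omega),\qquad\Phi\coloneqq\frac{\widehat G_y}{1+\widehat Q\,\widehat G_y}.
\end{equation}
Define the stationary vector fields $v,w$ by
\[
v=(1+\mathcal{L})^{-1}w,\qquad w=1+QBv .
\]
Iteration from $v=1$ converges uniformly and gives $1\le v\le2$. Each step turns a bound $b$ on $[v_0]$ into $C+b/2$. Hence $[v_0],[w_0]\le C$. Moreover, $\mathcal{H}v=e_0/\widehat Q(0)$ and $\bar v\coloneqq\mathsf{E}v_0=\mathsf{E}w_0\ge1$.

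\emph{Step 4: modulation.} By the Cauchy-Schwarz inequality, $(\beta\bar v)^2\le(e_\omega,\mathcal{H}^{-1}e_\omega)\,(e_\omega v,\mathcal{H}e_\omega v)$, with equality at $\omega=0$. We insert~\eqref{eq:Phi} and cancel the term $\bar v^2/\widehat Q(\omega)$, which appears on both sides:
\[
-\bar v^2\Phi(\omega)\le\int\Big(Q^{-1}(\tau)\Cov(v_0,w_\tau)-\mathsf{E}\big[v_0B(0,\tau)v_\tau\big]\Big)\cos(\omega\tau)\,d\tau .
\]
Subtracting the equality at $\omega=0$ gives
\[
\Phi(0)-\Phi(\omega)\le\frac{\omega^2}{2}\Big(4\int\tau^2g+\sup_\tau\tau^2|Q^{-1}(\tau)|\int|\Cov(v_0,w_\tau)|\,d\tau\Big).
\]
In an $n$-fold convolution evaluated at $\tau$, one step has length at least $|\tau|/n$. Hence $\tau^2(K-K_L)^{*n}(\tau)\le n^3\kappa^{n-1}\Lambda$, and the Neumann series yields $\tau^2|Q^{-1}(\tau)|\le C\Lambda$. By~\eqref{eq:covsum} we arrive at $\Phi(0)-\Phi(\omega)\le C(1+\Lambda)\omega^2$. Now $\widehat G_y^{-1}=\Phi^{-1}-\widehat Q$ and $\widehat Q(0)-\widehat Q(\omega)\le\Delta(\omega)$, so that $s_y(\omega)\le\Phi(\omega)^{-1}-\Phi(0)^{-1}$. Since $\widehat G_y\le2\Phi$, the first claim follows.

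For the second, let $X$ be the centred version of $\int\psi$. Then
\[
\beta\,\widehat Q(0)^3\phi_K'''(y)=\mathsf{E}X^3=(\nabla X^2,\mathcal{H}^{-1}e_0)=2\widehat Q(0)\Cov\Big(X,\int v\Big).
\]
The right side is at most $C\beta$ in absolute value by~\eqref{eq:covsum}.
\end{proof}

\subsection{Consequences of marginality}

We can now make the argument of~\cite{AM12} rigorous.

\begin{proposition}\label{prop:ohm}
Consider a marginal Parisi pair whose kernel $K=J^2D$ is $(\bar\chi,L)$-regular. Then~\eqref{eq:twosided} holds, and for all $0<\omega'\le\omega$ in $\frac{2\pi}{\beta}\mathbb{N}$
\begin{equation}\label{eq:Delta}
c\min\{\omega,1\}\le\Delta(\omega)\le C\omega,\qquad\Big(\frac{\Delta(\omega')}{\omega'}\Big)^2\ge\Big(\frac{\Delta(\omega)}{\omega}\Big)^2-C\omega .
\end{equation}
The constants depend only on $\bar\chi$, $L$ and a compact subset of $(0,\infty)$ containing $J$.
\end{proposition}

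\begin{proof}
We drop the arguments $Y$ and $\omega$, and note that $\chi\le\bar\chi$ and $0\le\Delta\le J$. By~\eqref{eq:D} and~\eqref{eq:defs},
\begin{equation}\label{eq:sc}
\Delta=J^2\,\E[\chi-\widehat G],\qquad\chi-\widehat G=\chi\widehat G\,(\Delta+s)=\frac{\chi^2(\Delta+s)}{1+\chi(\Delta+s)} .
\end{equation}
Put $r\coloneqq\Delta+\omega^2/4$. Proposition~\ref{prop:lower} and $J^2\E\chi^2=1$ give $\Delta\ge r/(1+\bar\chi r)$, that is, $\bar\chi\Delta r\ge\omega^2/4$. This is the lower bound in~\eqref{eq:Delta}.

Marginality also cancels the term linear in $\Delta$ from~\eqref{eq:sc}, which leaves
\begin{equation}\label{eq:sigma}
\Delta\,\E\big[\chi(\chi-\widehat G)\big]=\E\big[\chi\widehat Gs\big]\eqqcolon\sigma .
\end{equation}
The left side is at least $\Delta^2\E\chi^3/(1+\bar\chi J)$, and $\E\chi^3\ge J^{-3}$. Proposition~\ref{prop:upper} thus yields $\Delta^2\le C(1+\Lambda)\omega^2$. To bound $\Lambda$ in return, we use
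\begin{equation}\label{eq:kbounds}
\Delta(\omega)=J^2\!\int\frac{\omega^2\,\lambda(dE)}{\omega^2+E^2},\qquad\tfrac12\max\{E,\beta^{-1}\}e^{-E\tau}\le k_E(\tau)\le(E+\beta^{-1})e^{-E\tau}
\end{equation}
for $0<\tau\le\beta/2$. Choose an admissible frequency $\omega\in[1/\tau,5/\tau]$. Then $\tau k_E(\tau)\le C\omega^2/(\omega^2+E^2)$, and so $\tau^2K(\tau)\le C\Delta(\omega)/\omega\le C\sqrt{1+\Lambda}$. As $\Lambda$ is finite, it follows that $\Lambda\le C$. This proves the upper bounds in~\eqref{eq:twosided} and~\eqref{eq:Delta}.

In particular, $\lambda([0,E])\le CE$ for $E\ge1/\beta$. Let $\tau\ge5$, take $\omega$ as before, and let $a>0$ be small. The energies with $\max\{E,\beta^{-1}\}\notin[a/\tau,1/(a\tau)]$ contribute at most $Ca/\tau$ to $\Delta(\omega)$, whereas $\Delta(\omega)\ge c/\tau$. For a suitable $a$ the remaining ones have $\lambda$-measure at least $c'/\tau$, and on them $k_E(\tau)\ge c'/\tau$. This gives the lower bound in~\eqref{eq:twosided}. For $\tau<5$ it follows by monotonicity.

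Finally, inserting~\eqref{eq:sc} into~\eqref{eq:sigma} once more shows that
\[
\big|\sigma-\Delta^2\E\chi^3\big|\le\bar\chi^2J^{-2}\Delta^3+\bar\chi\Delta\sigma\le C\omega^3 .
\]
By Proposition~\ref{prop:lower}, $\sigma/\omega^2$ is non-increasing. This implies the last claim.
\end{proof}

\section{Zero-temperature limits}\label{sec:limits}

It remains to verify the hypotheses of Proposition~\ref{prop:ohm}. A \emph{cooling sequence with coupling} $J>0$ is a sequence of Parisi pairs at parameters $\beta_n\to\infty$, $J_n\to J$, along which $q_n\to q_\infty$ and $\lambda_n\to\lambda_\infty$ weakly. The last two conditions can always be met along a subsequence, since $\int E\,\lambda_n(dE)\le2D_n(0)\le2$. The $D_n$ are $2$-Lipschitz by convexity and~\eqref{eq:GKS}. They converge locally uniformly to
\[
D_\infty(\tau)=\int\tfrac E2e^{-E|\tau|}\lambda_\infty(dE),\qquad D_\infty(0)=1-q_\infty .
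\]
We put $K_\infty\coloneqq J^2D_\infty$. The mass which escapes to infinite times is
\[
\ell\coloneqq\lambda_\infty(\{0\})=\lim_n\int D_n-\int D_\infty .
\]
Extending functions on $[-\beta_n/2,\beta_n/2)$ by zero, $\ell=0$ means that $D_n\to D_\infty$ in $L^1(\mathbb{R})$.

A bounded kernel of finite range has a unique Gibbs state on $\mathbb{R}$. If $K_n\to K$ locally uniformly, then $g^{K_{n,L}}$ therefore converges pointwise to the two-point function $g^{K_L}$ of that state. By Lemma~\ref{lem:corr} it also converges in $L^1$. For kernels on $\mathbb{R}$ we set $g^K\coloneqq\sup_Lg^{K_L}$ and $\chi^K\coloneqq\int g^K$.

\subsection{Escape of mass}

\begin{lemma}\label{lem:tight}
\begin{enumerate}
\item If $K_n\to K$ locally uniformly and in $L^1$, and $\chi^K<\infty$, then $g^{K_n}\to g^K$ in $L^1$.
\item A cooling sequence with $J\chi^{K_\infty}<1$ has $\ell=0$.
\item A cooling sequence with $q_\infty=0$ has $g^{K_\infty}\le D_\infty$ and $\ell=0$.
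\end{enumerate}
\end{lemma}

\begin{proof}
1.~Integrating~\eqref{eq:simon} at $y=0$ gives, for any kernel on $\T$,
\begin{equation}\label{eq:chiL}
\chi^K\le\chi^{K_L}+\chi^{K_L}\chi^K\int_{|\tau|>L}K .
\end{equation}
Applied to $K_n$, this implies $\limsup\chi^{K_n}\le\chi^K$. On the other hand $\liminf g^{K_n}\ge g^K$ pointwise by~\eqref{eq:GKS}.

2.~Average~\eqref{eq:simon} with $K'=K_{n,L}$ over $Y$ and integrate over $|\tau|>R$:
\[
\int_{|\tau|>R}D_n\le\int_{|\tau|>R}g^{K_{n,L}}+J_n\,\chi^{K_{n,L}}\int_{|\tau|>L}D_n .
\]
Letting $n$, $R$ and $L$ tend to infinity in this order, we get $\ell\le J\chi^{K_\infty}\ell$.

3.~By~\eqref{eq:fixed} and~\eqref{eq:GKS}, $g^{K_{n,L}}\le D_n+q_n$. Hence $g^{K_\infty}\le D_\infty$ and $\chi^{K_\infty}\le J^{-1}-\ell$. So $\ell>0$ would contradict~2.
\end{proof}

The following variant is needed only for Theorem~\ref{thm:goldstone}. The escaping mass acts as a Kac potential, and we treat it in the manner of Lebowitz and Penrose~\cite{LP66}.

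\begin{lemma}\label{lem:kac}
A cooling sequence with $q_\infty>0$ and $\chi^{K_\infty}<\infty$ has $\ell=0$.
\end{lemma}

\begin{proof}
For $\eta>0$ with $\lambda_\infty(\{\eta\})=0$, split $K_n=K_n'+K_n''$, where $K_n''$ collects the energies $E\le\eta$ in~\eqref{eq:D}. Then $K_n'$ converges locally uniformly and in $L^1$ to a kernel below $K_\infty$. By Lemma~\ref{lem:tight}, $g_n\coloneqq g^{K_n'}$ converges in $L^1$ to a function below $g^{K_\infty}$. The functions $\xi(0)+\xi(\tau)\pm\xi(0)\xi(\tau)$ are increasing. Thus FKG and~\eqref{eq:DSS} give
\begin{equation}\label{eq:sens}
\Big|\frac{\delta\,\nu_{K_n',h}(F)}{\delta h(r)}\Big|\le g_n(r)+g_n(r-\tau)\qquad\mbox{for }F=\xi(0)\mbox{ and }F=\xi(0)\xi(\tau).
\end{equation}
We let $n\to\infty$ and then $\eta\downarrow0$ along subsequences. For constant $h$, the mean and covariance of $\nu_{K_n',h}$ converge locally uniformly to some $\tilde m(h)$ and $\tilde G_h(\tau)$. By dominated convergence, $\tilde m$ has the continuous derivative $\tilde\chi(h)\coloneqq\int\tilde G_h$. We may also assume that $\phi_{K_n}'$ converges on $\mathbb{R}\setminus\{0\}$ to an odd function $m$ which is concave on $(0,\infty)$.

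Linearise the positive semidefinite kernel $K_n''$ by a Gaussian field $\psi$ as in~\eqref{eq:HS}. Then $\nu_{K_n,y}$ is a mixture of the measures $\nu_{K_n',y+\psi}$. The variable $\psi(r)$ has mean $\widehat{K_n''}(0)\phi_{K_n}'(y)$ and variance at most
\[
K_n''(0)(1+J_n\chi_y)\le J_n(\eta+\beta_n^{-1})(1+J_n/|y|).
\]
By~\eqref{eq:sens} we may replace $\psi$ by its mean in the limit. With $h(y)\coloneqq y+J^2\ell\,m(y)$, we conclude that $m(y)=\tilde m(h(y))$ and that the covariance of $\nu_{K_n,y}$ tends to $\tilde G_{h(y)}$, locally uniformly in $y\ne0$. Both one-sided derivatives of $m$ solve
\begin{equation}\label{eq:rpa}
m'=(\tilde\chi\circ h)\,(1+J^2\ell\,m'),
\end{equation}
and hence agree. By concavity $\phi_{K_n}''\to m'$ locally uniformly on $\mathbb{R}\setminus\{0\}$.

The frozen fields are tight by~\eqref{eq:intgamma}. The drift of $Y_t$ has the sign of $Y_t$, so that $|Y_q|$ stochastically dominates $J|W_q|$. Since $q_\infty>0$, a subsequential limit $Y_\infty$ has no atom at zero. The bound $J_n^2\E\chi_Y^2\le1$ provides uniform integrability. Therefore, with all functions evaluated at $Y_\infty$,
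\[
\lim_n\int D_n=\E\,m',\qquad\int D_\infty=\E\,\tilde\chi\circ h,\qquad J^2\E\,(m')^2\le1 .
\]
Now~\eqref{eq:rpa} gives $\ell=\ell J^2\,\E[m'\,\tilde\chi\circ h]$. If $\ell>0$, then $\tilde\chi\circ h<m'$ wherever $m'>0$, and the right side is smaller than $\ell$. Hence $\ell=0$.
\end{proof}

\subsection{The critical point}

\begin{lemma}\label{lem:unstable}
A Parisi pair with $q>0$ has $J\chi^K>1$.
\end{lemma}

\begin{proof}
Suppose that $J\chi^K\le1$. Then $J\phi_K''\le1$ by~\eqref{eq:DSS}. The inequality is strict almost everywhere, as $\phi_K'$ is analytic and bounded. Since $Y$ has a density, $\Gamma'(q)<1$, and $q$ is isolated in $\supp\mu$. Let $a$ be the largest point of $\{0\}\cup\supp\mu$ below $q$. On $(a,q)$ the function $\gamma$ is constant. Given $Y_a$, the law of $Y$ is thus the Gaussian with mean $Y_a$ and variance $J^2(q-a)$, tilted by $e^{\gamma\phi_K}$. Differentiating $u'(a,y)=\E[\phi_K'(Y)|Y_a=y]$ gives $\Cov(Y,\phi_K'(Y)|Y_a)=J^2(q-a)u''(a,Y_a)$. Both $\phi_K'(y)$ and $y/J-\phi_K'(y)$ are strictly increasing, so that
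\[
q-a=\Gamma(q)-\Gamma(a)=\E\Var\big(\phi_K'(Y)\big|Y_a\big)<J^{-1}\E\Cov\big(Y,\phi_K'(Y)\big|Y_a\big)=(q-a)\,J\,\E u''(a,Y_a).
\]
But $J\E u''(a,Y_a)\le1$. If $a\in\supp\mu$, this follows from $\Gamma'(a)\le1$. Otherwise $\gamma=0$ on $(a,q)$ and $\E u''(a,Y_a)=\E\chi_Y$.
\end{proof}

Next we exclude a jump of the order parameter.

\begin{lemma}\label{lem:nojump}
If some cooling sequence with coupling $J'$ has $q_\infty=0$, then so does every cooling sequence with coupling $J\le J'$.
\end{lemma}

\begin{proof}
Let $D'$ and $K'$ be the limits of the first sequence, so that $g^{K'}\le D'$ and $D'(0)=1$. For the second one, \eqref{eq:simon} gives
\[
D_n\le g^{K_L'}+g^{K_L'}*(K_n-K_L')_+*D_n .
\]
Since $D_n(\tau)\le C/(1+|\tau|)$ by monotonicity, the last two factors converge in $L^2$. We may thus let $n\to\infty$ and then $L\to\infty$. For $f\coloneqq(D_\infty-D')_+\in L^2$ this yields $f\le k*f$ with $k\coloneqq J^2D'*D_\infty$. As $k\ge0$ and $\int k\le1$, we have $|\widehat k(\omega)|<1$ for $\omega\ne0$. So $\|f\|_{L^2}\le\|k*f\|_{L^2}$ forces $f=0$, and hence $K_\infty\le K'$.

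Suppose that $q_\infty>0$. Then $K_\infty(0)<K'(0)$, and item~3 of Lemma~\ref{lem:corr}, whose constant is uniform in $\beta$ and in the truncation, gives $\chi^{K_\infty}<\chi^{K'}\le1/J$. Lemma~\ref{lem:tight} now shows that $\ell=0$ and $J_n\chi^{K_n}<1$ for large $n$. By Lemma~\ref{lem:unstable} this means $q_n=0$, a contradiction.
\end{proof}

We define $J_c$ as the supremum of the couplings which admit a cooling sequence with $q_\infty=0$.

\begin{proposition}\label{prop:window}
One has $J_c\in[\frac12,1]$, and a cooling sequence has $q_\infty=0$ if and only if $J\le J_c$. As $(\beta,J)\to(\infty,J_c)$, uniformly over Parisi pairs, $q\to0$ and $\int_0^q\gamma\to0$. Moreover, there is $L$ such that $K$ is $(3,L)$-regular for all $(\beta,J)$ close to $(\infty,J_c)$.
\end{proposition}

\begin{proof}
We have $\chi^0=\tanh\beta$ and $\int K\le J$. For $J<\frac12$, inequality~\eqref{eq:chiL} with $L=0$ gives $\chi^K\le1/(1-J)<1/J$, and so $q=0$. If $q_\infty=0$, then $1\le\chi^{K_\infty}\le1/J$ by~\eqref{eq:GKS} and Lemma~\ref{lem:tight}. Thus $J_c\in[\frac12,1]$. The supremum is attained along a diagonal sequence, so the second claim follows from Lemma~\ref{lem:nojump}.

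It suffices to check the remaining claims along cooling sequences with coupling $J_c$. These have $q_\infty=0$, $\ell=0$ and
\[
\lim_n\chi^{K_n}=\chi^{K_\infty}\le\lim_n\int D_n\le1/J_c\le2 .
\]
If no common $L$ existed, we could find such a sequence with $\int_{|\tau|>n}K_n>1/24$, which contradicts $\ell=0$. Finally, whenever $q_n>0$, Lemma~\ref{lem:unstable} and~\eqref{eq:intgamma} bound $\int_0^{q_n}\gamma_n$ by $\chi^{K_n}-\int D_n$. The limit of this difference is non-positive.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:finiteT}}

We exclude holes in $\supp\mu$ by playing the optimality conditions at their endpoints against the convexity of $\Gamma'$. This strategy is familiar from the classical model~\cite{Zho25,Lop26}.

\begin{proof}[Proof of Theorem~\ref{thm:finiteT}]
Take $(\beta,J)$ close to $(\infty,J_c)$; this will determine $J_1$. For fixed $J>J_c$, Proposition~\ref{prop:window} gives $q>0$ once $\beta$ is large. Together with Proposition~\ref{prop:upper} it also gives $\phi_K''\le3$ and $|\phi_K'''|\le C$. Write $u_k$ for the $k$th spatial derivative of $u$. Along $Y_t$, It\^o's formula reads
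\begin{equation}\label{eq:ito}
du_2=-J^2\gamma u_2^2\,dt+Ju_3\,dW,\qquad du_3=-3J^2\gamma u_2u_3\,dt+Ju_4\,dW .
\end{equation}
These equations hold for any starting point of the diffusion, and $\int_0^q\gamma$ is small. Gr\"onwall's lemma thus gives $0<u_2\le6$ and $|u_3|\le C$ on $[0,q]\times\mathbb{R}$. Furthermore $\E u_2\ge\E\chi_Y\ge c$, since $D\ge e^{-2|\tau|}-q$.

On an interval where $\gamma$ is constant, \eqref{eq:ito} yields $\Gamma''=J^4\E[u_3^2-2\gamma u_2^3]$ and
\[
J^{-6}\Gamma'''=\E\big[u_4^2-12\gamma u_2u_3^2+6\gamma^2u_2^4\big]\ge\E u_4^2-6\,\frac{(\E u_2u_3^2)^2}{\E u_2^4}\ge\E u_4^2-C\,\E u_3^2 ,
\]
where we minimised over the value of $\gamma$. The Malliavin derivative of $Y_t$ at time $s$ is $J\exp(J^2\int_s^t\gamma u_2)\le C$. So the law of $Y_t$ obeys a Poincar\'e inequality with constant $Ct$. This law is symmetric and $u_3$ is odd, whence $\E u_3^2\le Cq\,\E u_4^2$. Both expectations are positive, because the bounded, strictly increasing function $u_1$ is not a polynomial. Since $q$ is small, $\Gamma'''>0$.

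Let $(a,a')$ be a component of $(0,q)\setminus\supp\mu$. By Lemma~\ref{lem:opt}, $\Gamma'$ has mean one on it and $\Gamma'(a')\le1$. If $a\in\supp\mu$, then also $\Gamma'(a)\le1$, and strict convexity gives $\Gamma'<1$ on $(a,a')$. Otherwise $a=0$ and $\gamma=0$ there, so that $\Gamma''>0$ and again $\Gamma'<1$. Both cases are contradictory. Hence $\supp\mu=[0,q]$ and the pair is marginal. Proposition~\ref{prop:ohm} gives~\eqref{eq:twosided}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:goldstone}}

By Theorem~\ref{thm:structure}, every accumulation point $C_\beta$ is an average of the functions $\varrho(0,\cdot)$ with respect to a probability measure on $\cM$. These functions belong to the compact metric space of $2$-Lipschitz maps $[0,\infty)\to[-1,1]$ with locally uniform convergence. We pass to a weak limit of the measures. This shows that every ground-state autocorrelation is a mixture of the limits $q_\infty+D_\infty$ of cooling sequences with $J_n=J$. Accordingly, $\qea$ is the average of $q_\infty$, and $\rho(dE)$ is the average of $\frac E2\lambda_\infty(dE)$.

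\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first item follows from Proposition~\ref{prop:window}. For the second, consider a cooling sequence with $J_n=J\in(J_c,J_1]$. By Theorem~\ref{thm:finiteT} and Proposition~\ref{prop:window}, the bounds~\eqref{eq:Delta} apply to it. They pass to the limit
\[
\Delta_\infty(\omega)=J^2\int\frac{\omega^2}{\omega^2+E^2}\,\lambda_\infty(dE)
\]
for all real $0<\omega'<\omega$. By the last of them, the lower and upper limits of $\Delta_\infty(\omega)/\omega$ as $\omega\downarrow0$ agree. We call this limit $\pi J^2A$. It is bounded above and below by positive constants.

The rescaled measures $\lambda^\eta\coloneqq\eta^{-1}\lambda_\infty(\eta\,\cdot)$ satisfy $\lambda^\eta([0,E])\le CE$. Any of their vague limits as $\eta\downarrow0$ therefore integrates $\omega/(\omega^2+E^2)$ to $\pi A$, for every $\omega>0$. By the uniqueness of the Stieltjes transform it equals $2A\,dE$. Hence
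\[
\tau^2D_\infty(\tau)=\int\tfrac E2e^{-E}\lambda^{1/\tau}(dE)\to A,\qquad\eta^{-2}\int_0^\eta\tfrac E2\,\lambda_\infty(dE)\to\tfrac A2 ,
\]
as $\tau\to\infty$ and $\eta\downarrow0$. The left sides are uniformly bounded, so~\eqref{eq:ohm} follows by averaging.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goldstone}]
Since $\int E^{-2}\rho(dE)=\int_0^\infty\tau\,(C_\infty(\tau)-\qea)\,d\tau$, it suffices to show that $\int|\tau|K_\infty=\infty$ for every cooling sequence of marginal pairs with coupling $J$. Suppose that this integral is finite. Then $\int_{|\tau|>L}K_\infty=o(1/L)$, whereas $\chi^{K_{\infty,L}}=O(L)$ by item~2 of Lemma~\ref{lem:corr}. Fix $L$ such that their product is at most $\frac12$. Applying~\eqref{eq:chiL} to the truncations of $K_\infty$, we find $\chi^{K_\infty}\le2\chi^{K_{\infty,L}}<\infty$.

As $J>J_c$ implies $q_\infty>0$, Lemma~\ref{lem:kac} gives $\ell=0$. By Lemma~\ref{lem:tight}, the $K_n$ are then regular with fixed parameters for large $n$. Proposition~\ref{prop:ohm} yields $D_\infty(\tau)\ge c/(1+\tau^2)$, which contradicts our supposition.
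\end{proof}

\appendix

\section{Correlation inequalities for the effective spin}\label{app:corr}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
1.~By~\eqref{eq:GKS} we may replace $K'$ by $\min\{K,K'\}$. We may also take $y\ge0$ and work on the time lattice. Represent the couplings by two sets of parallel edges. The set $\mathcal{E}'$ carries $K'$ and the nearest-neighbour bonds, and $\mathcal{E}''$ carries the remaining couplings $j_{uv}$. We use random currents and the switching lemma for nested graphs \cite[Lemma~2.2]{ADS15}. It states that a pair of sources can be moved from a current on a subgraph to a current on the full graph, at the price of requiring that the two points be connected within the subgraph by the sum of the currents.

First let $y=0$, on an arbitrary subset $S$ of the sites. Let $g_S,g_S'$ be the two-point functions and $Z,Z'$ the sums over sourceless currents, on $\mathcal{E}'\cup\mathcal{E}''$ and on $\mathcal{E}'$ respectively. By switching, $ZZ'(g_S-g_S')(s,t)$ is the weight of the pairs $(\mathbf{n},\mathbf{n}')$ with sources $\{s,t\}$ and $\emptyset$ for which $t$ lies outside the $\mathcal{E}'$-cluster of $s$ in $\mathbf{n}+\mathbf{n}'$. By parity, some edge $uv\in\mathcal{E}''$ with $u$ in this cluster has $\mathbf{n}_{uv}\ge1$. Lowering $\mathbf{n}_{uv}$ by one is injective, and the old weight is at most $j_{uv}$ times the new one. It adds the sources $u,v$ and keeps $s$ connected to $u$ in $\mathcal{E}'$. Switching $\{s,u\}$ back gives
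\[
g_S(s,t)\le g_S'(s,t)+\sum_{u,v}g_S'(s,u)\,j_{uv}\,g_S(v,t).
\]
Here $g_S'\le g^{K'}$ by Griffiths' inequality.

For $y>0$ introduce a ghost site. By switching, $G_y(s-t)$ is the normalised weight of the pairs of currents on the full graph, with sources $\{s,t\}$ and $\emptyset$, in which $s$ is not connected to the ghost. Condition on the set $S$ of sites not connected to the ghost. This shows that $G_y(s-t)$ is the mean of $g_S(s,t)$, set to zero unless $s,t\in S$, under the law of $S$ for two sourceless currents. This law does not depend on $s,t$. Averaging the last display proves~\eqref{eq:simon}.

2.~The function $g^{K_L}(\tau)$ is a connection probability in the random-cluster model, which is dominated by independent percolation~\cite{Gri06}. In the continuum limit the latter has cuts at rate one and bridges between $s<t$ at rate $2K_L(t-s)$. Consider a block of length $2L+1$. With probability at least $c$, its central unit interval contains a cut and is neither touched nor spanned by a bridge. Disjoint blocks are independent, and one such block on each arc between $0$ and $\tau$ disconnects the two points.

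3.~Interpolate linearly between $K$ and $K'$. The derivative of $g(\tau)$ is
\[
\frac12\iint(K'-K)(s-t)\,\Cov\big(\xi(0)\xi(\tau),\xi(s)\xi(t)\big)\,ds\,dt,
\]
and the integrand is non-negative by Griffiths' inequality. Given the path outside $[-\eta,\eta]$, its law inside has a density bounded below, in terms of $a$, relative to the conditional law under $\nu$. Hence $\Var(\xi(0)\xi(\tau))\ge1-g(\tau)\ge c(a,\eta)$ for $\tau\in[\eta/4,\eta/2]$. By~\eqref{eq:GKS}, the covariance differs from this variance by at most $C(|s|+|t-\tau|)$. Restricting to small $|s|$ and $|t-\tau|$ and integrating over $\tau$ proves the claim.
\end{proof}

\section{Optimality conditions for the scalar functional}\label{app:opt}

The calculus for~\eqref{eq:PDE} is developed in~\cite{AC15,JT16,JT17} for the terminal condition $\ln\cosh$. The facts below use only that the terminal condition is even and smooth with bounded derivatives.

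\begin{proof}[Proof of Lemma~\ref{lem:opt}]
It\^o's formula gives $du'(t,Y_t)=Ju''(t,Y_t)\,dW_t$, and $u'(0,0)=0$ by symmetry. This proves the statements about $\Gamma(0)$ and $\Gamma'$. Linearising~\eqref{eq:PDE}, the derivative of $\cP(\cdot,\varrho)$ at $\mu$ in the direction $\mu'-\mu$ is
\[
\frac{\beta^2J^2}{2}\int F\,d(\mu'-\mu),\qquad F(t)\coloneqq\int_t^1(\Gamma(s)-s)\,ds .
\]
So every $t\in\supp\mu$ minimises $F$ on $[0,1]$. The point $t=1$ is excluded by $\Gamma(1)<1$, and $F'(0)=0$. Hence $F'=0$ and $F''\ge0$ on $\supp\mu$, as claimed.

Let $q_0\coloneqq\min\supp\mu$. The first equation in~\eqref{eq:ito} and Fubini's theorem give
\[
\E u''(q_0,Y_{q_0})-\E\phi_K''(Y)=\int_0^q\gamma\,\Gamma'\,dt=\beta\int\big(\Gamma(q)-\Gamma(s)\big)\,\mu(ds)=\int_0^q\gamma\,dt .
\]
The first term is at most $1/J$ since $\Gamma'(q_0)\le1$. This is~\eqref{eq:intgamma}.
\end{proof}

\end{document}
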